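# A SHORT PROOF OF THE ERROR BOUND FOR DISTRIBUTED KERNEL-BASED ONLINE GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Chen's error bound for distributed online gradient descent with least squares loss and no regularization. A two-case induction on a scalar sequence replaces the usual expansion into operator products and the estimates that follow it. The argument covers every nonincreasing sequence of step sizes bounded by $\kappa^{-2}$. We also recover the uniform bound on the $K$-norm of the iterates and correct the rate stated for a single machine.

## 1. Introduction

Online gradient descent updates its estimate each time an observation arrives. It descends from the stochastic approximation method of [14], and its kernel version was analysed with regularization in [15] and without it in [18, 7, 10]. When the data are spread over several machines, one can learn on each machine separately and average the outputs [19, 12, 11]. Chen [1] did this for the unregularized algorithm. He bounded the expected $K$-norm of the iterates and deduced an error bound that improves with the number of machines.

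The proof in [1] expands the error into a sum of martingale differences multiplied by operator products. It improves a crude norm estimate repeatedly, estimates the products, and then separates the mean of the averaged output from its fluctuation. The repeated improvement can be avoided by a classical one-step inequality. Even then, the approach of [1, 18, 7] needs the expansion, spectral estimates for the products, and a bound for the resulting sum over past times. Last-iterate bounds for general convex objectives, such as [5, 3], proceed differently, but they do not use the regularity of the target, on which the gain from averaging depends.

In this paper the expansion, the product estimates and the summation are all replaced by Lemma 3.2. It compares an eigenvalue with a threshold of order $1/(t\eta_t)$. Below the threshold the contraction can be ignored, and above it Bernoulli's inequality closes an induction. Bias and variance are treated together, for any number of machines.

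The other ingredients are known. The one-step inequality behind Theorem 2.1 goes back to [14]; see [10] for kernels. Lemma 3.1 is a form of the covariance bound of [8], used with decaying steps in [6, 17]. Recursions in eigencoordinates appear in [16, 13], and a pointwise residual bound is combined with a finite trace in [7]. Solving scalar recursions by induction is the idea of Chung's lemma [2] and its generalizations [9]. Our contribution is the threshold argument, which needs no lower bound on the eigenvalue and gives an estimate that can be summed over the spectrum.

Let $X\subset\mathbb R^d$ be compact, and let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\rho_X$. As in [1], we assume $|y|\le M$ almost surely. The regression function is $f_\rho(x)=\mathbb E(y\mid x)$. We write $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ for the inner product and norm of $L^2=L^2(\rho_X)$.

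Let $K$ be a nonzero Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$, so that $h(x)=\langle h,K_x\rangle_K$ for $h\in\mathcal H_K$. The operator $L_Kg=\int_Xg(x)K_x\,d\rho_X(x)$ is compact and positive on $L^2$. Hence it has an orthonormal eigenbasis $\{\phi_k\}$ with eigenvalues $\lambda_k\ge0$. We use two standard facts [4]:

$$
\sum_k\lambda_k\le\kappa^2,\qquad L_K^\beta(L^2)\subset\mathcal H_K\quad\text{for }\beta\ge\tfrac12. \tag{1}
$$

Both hold because the functions $\lambda_k^{-1/2}L_K\phi_k$ with $\lambda_k>0$ are orthonormal in $\mathcal H_K$. For the first, integrate Bessel's inequality for $K_x$. We identify $f_\rho$ with a representative in $\mathcal H_K$.

Given independent samples $(x_t,y_t)$ from $\rho$ and step sizes $\eta_t>0$, the algorithm is

$$
f_1=0,\qquad f_{t+1}=f_t-\eta_t\,(f_t(x_t)-y_t)K_{x_t}. \tag{2}
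$$

In the distributed version, machines $j=1,\dots,J$ run (2) on independent streams $(x_t^j,y_t^j)$ and produce iterates $f_t^j$. We set

$$
\bar f_t=\frac1J\sum_{j=1}^Jf_t^j,\qquad S_t=\sum_{s=1}^t\eta_s^2,\qquad V=\kappa^2\|f_\rho\|_K^2+2M^2 .
$$

## 2. Main result

The first theorem gives the uniform boundedness asserted in [1, Theorem 2.1 and Corollary 1].

**Theorem 2.1.** *Let $f_\rho\in\mathcal H_K$ and $\eta_t\kappa^2\le1$ for all $t$. Then*

$$
\mathbb E\|f_{t+1}-f_\rho\|_K^2\le\|f_\rho\|_K^2+\kappa^2M^2S_t .
$$

*In particular, if $\eta_t=\frac1\mu t^{-\theta}$ with $\mu\ge\kappa^2$ and $\theta>\frac12$, then for all $t$,*

$$
(\mathbb E\|f_t\|_K)^2\le\mathbb E\|f_t\|_K^2\le4\|f_\rho\|_K^2+\frac{4\theta\kappa^2M^2}{(2\theta-1)\mu^2}.
$$

The next theorem bounds the error for general step sizes.

**Theorem 2.2.** *Let $f_\rho=L_K^\beta g$ with $g\in L^2$ and $\beta\ge\frac12$, and let $\kappa^{-2}\ge\eta_1\ge\eta_2\ge\dots>0$. Then for all $J,t\ge1$,*

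$$
\mathbb E\|\bar f_{t+1}-f_\rho\|_2^2\le\|g\|_2^2\left(\frac{2\beta}{t\eta_t}\right)^{2\beta}+\frac{2\beta\kappa^2V S_t}{J\,t\eta_t}.
$$

Polynomial step sizes give the distributed bound [1, Theorem 2.3]. Here and below, $C$ denotes a constant independent of $J$ and $t$.

**Theorem 2.3.** *Let $f_\rho\in L_K^\beta(L^2)$ with $\beta\ge\frac12$, and let $\eta_t=\frac1\mu t^{-\theta}$ with $\mu\ge\kappa^2$ and $\frac12<\theta<1$. If $1\le J\le t^{(2\beta-1)(1-\theta)}$, then*

$$
\mathbb E\|\bar f_t-f_\rho\|_2^2\le CJ^{-1}t^{\theta-1}. \tag{3}
$$

*Consequently,*

$$
\mathbb E\|\bar f_t-f_\rho\|_2^q\le CJ^{-1/2}t^{(\theta-1)/2}\qquad\text{for }q=1,2. \tag{4}
$$

*For $q=2$, the bound (4) also holds when $\frac13\le\theta\le\frac12$.*

The statement in [1] is (4) with $q=2$ for $J\le t^{(\beta-1)(1-\theta)}$, while its proof uses the range of $J$ above, which is larger for $\theta<1$. That statement names no range of $\theta$, although its proof needs $\theta>\frac12$. For $\theta\ge1$, either restriction on $J$ implies $J\le t^{\theta-1}$, so (4) follows at once from Theorem 2.1. For $0\le\theta<\frac13$ the statement fails, by the following example.

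**Proposition 1.** *Let $x$ be uniform on $[0,1]$, and let $y$ be an independent uniform sign, so that $f_\rho=0$. For $\alpha>1$, let*

$$
K(x,x')=2\sum_{k\ge1}k^{-\alpha}\cos(k\pi x)\cos(k\pi x').
$$

*If $\eta_t=\frac1\mu t^{-\theta}$ with $\mu\ge\kappa^2$ and $0\le\theta<1$, then there is $c>0$ such that for all $J,t\ge1$,*

$$
\mathbb E\|\bar f_{t+1}-f_\rho\|_2^2\ge\frac cJ\max\left\{t^{-\theta},\ t^{-(2-1/\alpha)(1-\theta)}\right\}.
$$

Letting $\alpha\downarrow1$ shows that the exponent in (3) cannot be improved for general kernels. The example also shows that two other assertions of [1] need correction.

First, for $J=1$ and $\theta=\frac{2\beta}{2\beta+1}$ with $\beta>\frac12$, the bound (3) gives the rate $t^{-1/(2\beta+1)}$. The faster rate $t^{-2\beta/(2\beta+1)}$ stated in [1, Theorem 2.2] is false for every such $\beta$: choose $\alpha>1$ with $2-1/\alpha<2\beta$. See [7] for this rate under an additional capacity assumption.

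Second, the constant in Theorem 2.1 must depend on $f_\rho$, unlike the formula given in [1]. Take the kernel above, $\frac12<\theta<1$ and $y=\cos(k\pi x)$, so that $M=1$. With $\phi_k=\sqrt2\cos(k\pi\,\cdot)$ we have $\|f_t\|_K\ge k^{\alpha/2}|\langle f_t,\phi_k\rangle_2|$. Then (3) gives $\liminf_t\mathbb E\|f_t\|_K\ge k^{\alpha/2}/\sqrt2$, which is unbounded in $k$.

## 3. Proof of main result

Put $e_t=f_t-f_\rho$ and $\xi_t=y_t-f_\rho(x_t)$. Given $e_t$ and $x_t$, the noise $\xi_t$ has mean zero and variance at most $M^2$. The operator $P_th=h-\eta_th(x_t)K_{x_t}$ is self-adjoint on $\mathcal H_K$ and independent of $e_t$. From (2) and $\eta_t\kappa^2\le1$ we get

$$
e_{t+1}=P_te_t+\eta_t\xi_tK_{x_t},\qquad \|P_th\|_K^2\le\|h\|_K^2-\eta_th(x_t)^2. \tag{5}
$$

We begin by bounding the residual.

**Lemma 3.1.** *If $f_\rho\in\mathcal H_K$ and $\eta_t\kappa^2\le1$ for all $t$, then $\mathbb E\big((f_t(x_t)-y_t)^2\mid x_t\big)\le V$.*

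**Proof.** Let $b=\|f_\rho\|_K^2+M^2/\kappa^2$. We claim that $\mathbb E\langle e_t,h\rangle_K^2\le b\|h\|_K^2$ for every $h\in\mathcal H_K$. For $t=1$ this follows from the Cauchy–Schwarz inequality. If it holds at $t$, then (5), independence and $\eta_tM^2\le b$ give

$$
\begin{aligned}
\mathbb E\langle e_{t+1},h\rangle_K^2
&\le\mathbb E\langle e_t,P_th\rangle_K^2+\eta_t^2M^2\|h\|_2^2\\
&\le b\big(\|h\|_K^2-\eta_t\|h\|_2^2\big)+\eta_t^2M^2\|h\|_2^2\le b\|h\|_K^2 .
\end{aligned}
$$

Taking $h=K_x$ yields $\mathbb E\,e_t(x)^2\le\kappa^2b$ for every $x$. The residual is $e_t(x_t)-\xi_t$, so its conditional second moment is at most $\kappa^2b+M^2=V$. $\square$

The next lemma is the threshold argument.

**Lemma 3.2.** *Let $p\ge1$ and $A,B,\lambda\ge0$, and let $\eta_1\ge\eta_2\ge\dots>0$ with $\eta_1\lambda\le1$. Suppose that nonnegative numbers $a_t$ satisfy*

$$
a_1\le A\lambda^p,\qquad a_{t+1}\le(1-\eta_t\lambda)^2a_t+B\eta_t^2\lambda^2 .
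$$

*Then, with $u_t=p/(t\eta_t)$, we have for all $t\ge1$*

$$
a_{t+1}\le w_t:=Au_t^p+B\lambda S_tu_t .
$$

**Proof.** We use induction on $t$. If $\lambda\le u_t$, which is always the case for $t=1$, we drop all the contraction factors and obtain

$$
a_{t+1}\le A\lambda^p+B\lambda^2S_t\le w_t .
$$

If $\lambda>u_t$, Bernoulli's inequality gives

$$
0\le1-\eta_t\lambda\le1-\frac pt\le\Big(1-\frac1t\Big)^p\le1-\frac1t .
$$

Since $(1-\frac1t)u_{t-1}=p/(t\eta_{t-1})\le u_t$ and $S_{t-1}\le S_t$, it follows that $(1-\eta_t\lambda)w_{t-1}\le w_t$. Also $S_t\ge t\eta_t^2$, so $B\lambda\eta_t\le w_t$. The induction hypothesis $a_t\le w_{t-1}$ now gives

$$
a_{t+1}\le(1-\eta_t\lambda)w_t+\eta_t\lambda w_t=w_t .\qquad\square
$$

**Proof of Theorem 2.1.** By (5) and the conditional centering of $\xi_t$,

$$
\mathbb E\|e_{t+1}\|_K^2\le\mathbb E\|e_t\|_K^2+\kappa^2M^2\eta_t^2 .
$$

Summing proves the first assertion. The second follows from $\|f_t\|_K^2\le2\|e_t\|_K^2+2\|f_\rho\|_K^2$ and $\sum_{s\ge1}s^{-2\theta}\le2\theta/(2\theta-1)$. $\square$

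**Proof of Theorem 2.2.** Fix an eigenpair $(\lambda,\phi)=(\lambda_k,\phi_k)$, and put

$$
r_t=\langle\bar f_t-f_\rho,\phi\rangle_2,\qquad a_t=\mathbb E\,r_t^2,\qquad G_t^j=(f_t^j(x_t^j)-y_t^j)\,\phi(x_t^j).
$$

Since $\langle K_x,\phi\rangle_2=\lambda\phi(x)$ for almost every $x$, the update (2) reads

$$
r_{t+1}=r_t-\frac{\eta_t\lambda}J\sum_{j=1}^JG_t^j .
$$

Let $\mathcal F_t$ be generated by the samples of all machines before time $t$. Given $\mathcal F_t$, the variables $G_t^j$ are independent, with means $\langle f_t^j-f_\rho,\phi\rangle_2$ whose average is $r_t$. Therefore

$$
a_{t+1}=(1-\eta_t\lambda)^2a_t+\frac{\eta_t^2\lambda^2}{J^2}\sum_{j=1}^J\mathbb E\operatorname{Var}(G_t^j\mid\mathcal F_t). \tag{6}
$$

By Lemma 3.1, each summand is at most $\mathbb E(G_t^j)^2\le V\|\phi\|_2^2=V$. Moreover $a_1=\langle g,\phi\rangle_2^2\lambda^{2\beta}$, and $\eta_1\lambda\le1$ by (1). Lemma 3.2 with $p=2\beta$, $A=\langle g,\phi\rangle_2^2$ and $B=V/J$ gives

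$$
\mathbb E\langle\bar f_{t+1}-f_\rho,\phi_k\rangle_2^2\le\langle g,\phi_k\rangle_2^2\left(\frac{2\beta}{t\eta_t}\right)^{2\beta}+\lambda_k\,\frac{2\beta VS_t}{J\,t\eta_t}.
$$

Sum over $k$, using Parseval's identity and (1). $\square$

**Proof of Theorem 2.3.** The case $t=1$ is trivial, since then $J=1$. Let $t\ge2$ and $\delta=J^{-1}t^{\theta-1}\le1$. The restriction on $J$ says exactly that $t^{-2\beta(1-\theta)}\le\delta$. Theorem 2.2 at time $t-1\ge t/2$ thus gives

$$
\mathbb E\|\bar f_t-f_\rho\|_2^2\le C(1+S_t)\,\delta .
$$

For $\theta>\frac12$ the sequence $S_t$ is bounded, which proves (3). Jensen's inequality and $\delta\le\sqrt\delta$ give (4). For $\frac13\le\theta\le\frac12$ we have $2\theta\ge(1+\theta)/2$, so $1+S_t\le Ct^{(1-\theta)/2}\le C\delta^{-1/2}$. This proves the last assertion. $\square$

It remains to verify the example, which was not used in the proofs above.

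**Proof of Proposition 1.** The nonzero eigenvalues are $\lambda_k=k^{-\alpha}$, with $\phi_k=\sqrt2\cos(k\pi\,\cdot)$. The independent sign $y_t^j$ contributes $\|\phi_k\|_2^2=1$ to the conditional variance in (6). Hence, in each of these coordinates,

$$
a_1=0,\qquad a_{t+1}\ge(1-\eta_t\lambda_k)^2a_t+\eta_t^2\lambda_k^2/J .
$$

For $k=1$ we have $\lambda_1=1$ and $\eta_1\le1$. We claim that $a_{t+1}\ge\eta_1\eta_t/(2J)$. This is clear for $t=1$, and the induction step, using $\eta_{t-1}\ge\eta_t$, is

$$
Ja_{t+1}\ge(1-\eta_t)^2\frac{\eta_1\eta_t}2+\eta_t^2\ge\frac{\eta_1\eta_t}2+(1-\eta_1)\eta_t^2 .
$$

This proves the first lower bound.

For the second, let $T=\sum_{s\le t}\eta_s$ and $N=\lceil(2T)^{1/\alpha}\rceil\le Ct^{(1-\theta)/\alpha}$. For $k\ge N$ we have $\prod_{s=2}^t(1-\eta_s\lambda_k)\ge1-T\lambda_k\ge\frac12$, so $a_{t+1}\ge a_2/4\ge\eta_1^2\lambda_k^2/(4J)$. Summing over these $k$ gives

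$$
\mathbb E\|\bar f_{t+1}\|_2^2\ge\frac{\eta_1^2}{4J}\sum_{k\ge N}k^{-2\alpha}\ge\frac{\eta_1^2N^{1-2\alpha}}{4(2\alpha-1)J}\ge\frac cJ\,t^{-(2-1/\alpha)(1-\theta)}.\qquad\square
$$
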